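# The Complexity of One-Shot Confidence Reduction on Affine Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional One-Shot Synthesis (BOSS) asks for an input that is close to a reference datum and induces a prescribed classifier output. Its hardness proof uses a hidden layer. This paper removes that layer and studies confidence reduction: finding the smallest $\ell_p$ perturbation in $\mathbb R^N$ that lowers the confidence of an affine $M$-class softmax classifier between two fixed levels, such as 0.99 and 0.6. Assuming the randomized Exponential Time Hypothesis, we determine the cost of approximating this perturbation for $2\le p<4$. Up to a factor polynomial in the input length, it is

$$\exp\big((\log M)^{\kappa+o(1)}\big),\qquad \kappa=\frac{p^2}{2(p-1)}.$$

For $2<p<4$ this holds for every sufficiently small constant relative error. For mean square error, where $\kappa=2$, it holds for relative error $(\log M)^{-2}$. For finite $p\ge4$ and small constant error, the exponent lies between $\kappa$ and $p$.

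## 1. Introduction

Alkhouri, Velasquez and Atia [1] introduced BOSS, gave a reduction to it from CLIQUE, and proposed a generative heuristic. Their reduction builds a ReLU network. Other hardness results for attacks likewise use hidden units [2, 3] or an ensemble of classifiers [4]. For a single affine classifier, the nearest change of label has a closed form [5], and a targeted attack with cross-entropy loss is a convex problem [6]. One might therefore hope for efficient synthesis once the hidden layer is gone.

We show that this fails for confidence reduction, one of the applications in [1]. Here the attacker keeps the true label but drives its probability down to the threshold at which the system rejects the prediction. The BOSS-C attack of [1] does so by asking for a uniform distribution on the wrong labels. A threshold test ignores how the wrong labels share their mass, so we leave that choice to the attacker. Many wrong labels can then act together, and the problem is not convex.

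We know of no earlier complexity bounds for this problem. The closest general technique is Maurey's sampling argument [7], used algorithmically by Barman [8] and by Brandão and Harrow [9]. Here it leads to enumerating averages of about $(\log M)^p$ weight vectors, which gives exponent $p+1$. Quasi-polynomial algorithms are also known for the related task of finding the mode of a Gaussian kernel density estimate [10, 11]. Those papers give no lower bound for that kernel.

We make three contributions. First, we prove a conditional lower bound with exponent $\kappa$ for every finite $p\ge2$, at the accuracies stated in the abstract. It applies to any synthesis procedure, whatever its generator or surrogate loss. Second, we match it for mean square error (MSE), the input loss in the reduction and the objective of [1]. Third, we match it for $2<p<4$, which requires beating Maurey's sample bound. For example, the exponent for $\ell_3$ is exactly $9/4$, where enumeration gives $4$.

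Several ingredients come from earlier work. Forcing near-Boolean vectors with an $\ell_p$ constraint follows Bhaskara and Vijayaraghavan [12]. Our covariance bound is related to the link between hypercontractivity and dimension in [13]. We also use a density-restoring partition in the style of [14] and boosting with Bregman projections as in [15].

## 2. Problem Formulation & Characterization

An affine classifier with rational parameters outputs probabilities $P_j(x)\propto\exp(\langle w_j,x\rangle+b_j)$ for $j\in[M]$ and $x\in\mathbb R^N$. We assume that the $w_j$ are not all equal. Fix rational constants $1/2<c<c_0<1$ and $p\ge2$, and put

$$q=\frac p{p-1},\qquad \kappa=\frac{pq}2=\frac{p+q}2 .$$

Logarithms are natural. Implied constants may depend on the fixed parameters.

**Definition 1 (Confidence Reduction Problem).** Given an affine classifier, a datum $x_d$ and a label $y$ with $P_y(x_d)\ge c_0$, let
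$$r_*=\min\{\|x-x_d\|_p:\ x\in\mathbb R^N,\ P_y(x)\le c\}.$$
An *$\eta$-approximation* is a point $x$ with $P_y(x)\le c$ and $\|x-x_d\|_p\le(1+\eta)r_*$.

A minimizer has $P_y=c>1/2$, so it keeps its label. Thus $r_*$ is the least feasible input tolerance of BOSS for the two-outcome model $(P_y,1-P_y)$ and the target $(c,1-c)$. For $p=2$, the least feasible MSE is $r_*^2/N$.

**Definition 2 (Gap MAX-CUT Problem).** For a $d$-regular multigraph on $n$ vertices, let $\chi n$ be the size of a maximum cut. Given $\chi_0$, distinguish $\chi\ge\chi_0$ from $\chi\le\chi_0-\varepsilon_0$.

The randomized Exponential Time Hypothesis (rETH) states that bounded-error algorithms for 3-SAT on $\nu$ variables need time $2^{\Omega(\nu)}$. It implies that, for suitable constants $d,\varepsilon_0,C_0$, Gap MAX-CUT cannot be solved in time $\exp(n/(\log n)^{C_0})$. This follows from sparsification [16], PCPs of size $\nu(\log\nu)^{O(1)}$ [17], and the linear-size reductions to bounded-degree MAX-CUT [18]. To make the graph regular, take two copies and join twin vertices by parallel edges.

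**Theorem 1.** *Assume rETH. For every $2\le p<\infty$ there is a constant $C$ such that no randomized algorithm finds an $\eta$-approximation in time*
$$\exp\big((\log M)^\kappa/(\log\log M)^{C}\big)\cdot\mathrm{poly}(\text{input length}).$$
*Here $\eta$ is a sufficiently small positive constant if $p>2$, and $\eta=(\log M)^{-2}$ if $p=2$.*

The following lemma supplies the wrong classes.

**Lemma 1.** *Fix $r_0>0$. Let $v_1,\dots,v_{n'}\in\mathbb Q^n$, with $n\le n'=O(n)$, have entries in a fixed finite set. Suppose that each vector uses $O(1)$ coordinates and each coordinate is used $O(1)$ times. There is $\alpha=(1+o(1))n^{2/p-1}$ for which one can list $M'=\exp(\Theta(n^{1/\kappa}\log n))$ vectors $w_j$, in time $\mathrm{poly}(M')$, such that*
$$\log\frac1{M'}\sum_j e^{\langle w_j,x\rangle}=\sum_a\log\big(1+\alpha(\cosh\langle v_a,x\rangle-1)\big)+o(1)\tag{1}$$
*uniformly on $\|x\|_p\le r_0$. If $p=2$, then $\alpha=1$ and the error is $o(1/n)$.*

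*Proof.* Let $w=\sum_a\zeta_av_a$, where $\zeta_a$ takes each of the values $\pm1$ with probability $\alpha/2$ and is otherwise zero. Put $Y=\langle w,x\rangle$. If the $\zeta_a$ are independent, the sum on the right of (1) equals $\log\mathbb Ee^Y\ge0$. Moreover $\mathbb Ee^{2|Y|}\le2\exp(O(\alpha\|x\|_2^2))=O(1)$.

Let $T=n^{1/\kappa}$ and $K=\lceil C_1T\rceil$, with $C_1$ large. Make the $\zeta_a$ only $2K$-wise independent, using polynomials of degree less than $2K$ over a binary field of size $\Theta(n^2)$. Round $\alpha$ accordingly. This sample space has the stated size $M'$.

Call a sample *bad* if more than $2\alpha n'$ of the $\zeta_a$ are nonzero. By Chebyshev's inequality, bad samples have probability $\beta=o(1)$, and $\beta=0$ if $p=2$. Every other sample satisfies $\|w\|_q=O((\alpha n)^{1/q})=O(T)$. List all samples, replacing the bad ones by zero.

The degree-$K$ Taylor polynomial $f$ of the exponential satisfies
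$$|e^Y-f(Y)|\le2^{-K}e^{2|Y|},\qquad |f(Y)|\le e^{|Y|}.$$
Both $f(Y)$ and $f(Y)^2$ have the same expectation as under full independence. Replacing $e^Y$ by $f(Y)$ costs $O(2^{-K})$ under full independence. On samples that are not bad it costs $2^{-K}e^{O(T)}\le e^{-T}$. By Cauchy–Schwarz, bad samples contribute $O(\sqrt\beta)$ to $\mathbb Ef(Y)$. The total error is therefore $O(e^{-T}+\sqrt\beta)$. ∎

*Proof of Theorem 1.* Given a graph, we choose vectors $v_a$ below and apply Lemma 1. Take $x_d=0$ and a true class with logit zero. Give the $M'$ wrong classes the listed weights and a common rational bias $b$ with
$$(1-n^{-2})\frac{1-c_0}{c_0}\le M'e^b\le\frac{1-c_0}{c_0}.$$
Then $P_y(0)\ge c_0$. Also, $P_y(x)\le c$ exactly when the left side of (1) reaches a threshold $G+O(n^{-2})$, where $G=\log\frac{c_0(1-c)}{c(1-c_0)}$. Fix $r_0>\sqrt{2G}$ and a small rational $\xi>0$.

*Case $p>2$.* Use the basis vectors $e_i$ and, for each edge $ij$, the vector $\xi(e_i-e_j)$. On the ball of radius $r_0$ we have $\alpha\|x\|_4^4=o(1)$. Hence (1) equals $\frac\alpha2\sum_a\langle v_a,x\rangle^2+o(1)$, and
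$$r_*^2=\frac{2G}{Q}+o(1),\qquad Q=\max_{\|x\|_p^p\le n}\frac1n\sum_a\langle v_a,x\rangle^2 .$$
The sign vector of a maximum cut gives $Q\ge1+4\xi^2\chi$.

Conversely, there is $c_p>0$ such that
$$s^2\le1+\tfrac2p(s^p-1)-c_p(s-1)^2\qquad(s\ge0).$$
Indeed, $1+\frac2p(s^p-1)-s^2$ is positive except for a nondegenerate double zero at $1$, and it grows like $s^p$. Put $\delta^2=\frac1n\sum_i(|x_i|-1)^2$. Comparing $x$ with its sign vector bounds the objective by $1-c_p\delta^2+\xi^2(4\chi+O(\delta+\delta^2))$. Thus
$$Q=1+4\xi^2\chi+O(\xi^4).$$
For small fixed $\xi$, the two cases of Definition 2 give values of $r_*$ that differ by a constant factor.

*Case $p=2$.* Use the $e_i$ and, for each edge, one copy of $2\xi(e_i+e_j)$ and four copies of $\xi(e_i-e_j)$. Then $\sum_a\langle v_a,x\rangle^2=\lambda\|x\|_2^2$ with $\lambda=1+8d\xi^2$. Let
$$H=\min_{\|x\|_2^2=n}\frac1n\sum_a\langle v_a,x\rangle^4.$$
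With $\delta^2=\frac1n\sum_i(x_i^2-1)^2$, the basis vectors contribute $1+\delta^2$. At a sign vector, a cut edge adds $64\xi^4$ to the sum and an uncut edge adds $256\xi^4$. Rounding $x$ to signs changes the normalized edge contribution by $O(\xi^4(\delta+\delta^2))$. Therefore
$$H=1+\xi^4(128d-192\chi)+O(\xi^8).$$

The function $\phi(s)=s^2/2-\log\cosh s$ is $\Theta(s^4)$ on bounded intervals and is asymptotic to $s^4/12$ at zero. On a sphere of radius $r=\Theta(1)$, the minimum of $\sum_a\phi(\langle v_a,x\rangle)$ is $O(1/n)$. Any point with such a value has all $|\langle v_a,x\rangle|=O(n^{-1/4})$. The maximum of (1) on that sphere is thus $\lambda r^2/2-(r^4H/12+o(1))/n$, which gives
$$r_*^2=\frac{2G}\lambda+\frac1n\Big(\frac{2G^2H}{3\lambda^3}+o(1)\Big).$$
For small fixed $\xi$, the two cases of Definition 2 differ by a factor $1+\Omega(1/n)$. Meanwhile $(\log M)^{-2}=o(1/n)$.

For either range of $p$, an $\eta$-approximation decides Gap MAX-CUT. The assumed algorithm would do so in time $\exp(O(n(\log n)^{\kappa-C}))$, contradicting rETH for large $C$. ∎

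The theorem also holds when pixels must lie in $[0,1]$. Move $x_d$ to the centre of the cube and multiply the weights by a constant so that $r_*\le1/4$.

## 3. Sampling Approach

**Theorem 2.** *A randomized algorithm finds an $\eta$-approximation with probability at least $2/3$ in time $e^{B}\cdot\mathrm{poly}(\text{input length})$, where:*

1. *$B=O(t^2\log(t/\eta))$ with $t=\log(M/\eta)$, if $p=2$ and $0<\eta<1/2$;*
2. *$B=(\log M)^\kappa(\log\log M)^{O(1)}$, if $2<p<4$ and $\eta>0$ is fixed;*
3. *$B=(\log M)^p(\log\log M)^{O(1)}$, if $4\le p<\infty$ and $\eta>0$ is fixed.*

Parts 1 and 2 match Theorem 1 up to powers of $\log\log M$ in the exponent.

Translate so that $x_d=0$, and subtract the true logit from all logits, so that $w_y=0$. For the analysis, scale so that $r_*=1$. We identify a class with its weight vector. Put
$$\pi_0=P(0),\qquad \Lambda(x)=\log\mathbb E_{\pi_0}e^{\langle w,x\rangle}=\log\frac{P_y(0)}{P_y(x)},\qquad\Gamma=\log\frac{P_y(0)}c .$$
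Then $\log(c_0/c)\le\Gamma<\log2$. On the unit ball $\Lambda\le\Gamma$, with equality at a unit vector $x_*$. Write $\pi_*=P(x_*)$ and $Y_j=\langle w_j,x_*\rangle$. Every distribution $\pi$ satisfies the Gibbs inequality
$$\Lambda(x)\ge\langle\mathbb E_\pi w,x\rangle-\mathrm{KL}(\pi\|\pi_0).\tag{2}$$

For $v\ne0$, let $J(v)$ be the unit vector of $\ell_p$ with $\langle v,J(v)\rangle=\|v\|_q$. Call $v$ *$\eta$-good* if $\Lambda((1+\eta)J(v))\ge\Gamma$. It suffices to produce an $O(\eta)$-good vector with probability $e^{-O(B)}/\mathrm{poly}(\text{input length})$. We then repeat, bisect along each resulting ray, and keep the nearest feasible point.

Before scaling, $|\log r_*|$ is polynomial in the input length, so $r_*$ can be guessed on a geometric grid. We store probabilities through their logarithms. All steps below tolerate errors inverse polynomial in $(\log M)/\eta$, so polynomial precision suffices.

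We always try the vectors $w_j$ themselves, and may assume that none is $\eta$-good. Keeping one term of $e^\Lambda$ at $J(w_j)$ and at $(1+\eta)J(w_j)$ gives
$$\|w_j\|_q-Y_j\le\ell_j,\qquad\eta\|w_j\|_q\le\ell_j,\qquad\text{where }\ell_j=\log\frac1{\pi_*(j)}.\tag{3}$$
Below, $t$ is an upper bound on $\log M$, increased if necessary to exceed a large constant.

### 3.1. Mean square error

The algorithm repeatedly samples a label from the classifier's current output and moves according to the average sampled weight vector.

*Proof of part 1.* Optimality gives $\mathbb E_{\pi_*}w=\mu x_*$ for a scalar $\mu$, and $\mathrm{KL}(\pi_*\|\pi_0)=\mu-\Gamma$. Since $\mathbb E_{\pi_*}\ell\le t$, (3) gives $\Gamma\le\mu\le t/\eta$ and $\mathbb E_{\pi_*}\|w\|\le\mu+t$.

By (3), the classes with $\ell_j>4t$ contribute $o(1)$ to the first two moments of $\|w\|$. Among the other classes take one of largest norm $L$, which is positive because $\mu\ge\Gamma$. Let $u$ be its direction and $\Pi$ the projection onto $u^\perp$. For $\ell_j\le4t$, (3) gives
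$$\big\|w_j-\|w_j\|x_*\big\|^2\le8t\|w_j\|,\qquad\|u-x_*\|^2\le8t/L.$$
So $\|\Pi w_j\|^2\le32t\|w_j\|$ for these classes, and $\mathbb E_{\pi_*}\|\Pi w\|^2=O(t^2\mu)$.

Put $\varepsilon=\eta^2/t$. Guess $u$, a radius $\hat r\in[1-\varepsilon,1]$, a number $\hat\mu=(1\pm\varepsilon)\mu$, and a number $\hat s$ within $\varepsilon$ of $\langle u,x_*\rangle$. Draw the first class uniformly. After $k$ draws with average $\bar w_k$, let $x_k$ be the unit vector along $\hat su+\Pi\bar w_k/\hat\mu$, chosen arbitrarily if this is zero. Draw the next class from $P(\hat rx_k)$. Stop after $K=\lceil C_2t^2/\eta\rceil$ draws, with $C_2$ large.

Compare this with an ideal process whose draws are independent samples from $\pi_*$. Normalization at most doubles the distance to $x_*$, so in the ideal process
$$\mathbb E[1-\langle x_k,x_*\rangle]=O\big(\varepsilon^2+t^2/(k\mu)\big).$$
With probability at least $1/2$ we get $\langle x_K,x_*\rangle\ge1-\eta/2$. By (2), $x_K$ is then $\eta$-good.

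For a unit vector $x$,
$$\mathrm{KL}(\pi_*\|P(\hat rx))=\Lambda(\hat rx)-\Gamma+\mu(1-\hat r\langle x,x_*\rangle)\le\mu(1-\langle x,x_*\rangle+\varepsilon).$$
By the chain rule, the divergence of the ideal process from the actual one is at most
$$I=t+O(t^2\log K+K\mu\varepsilon)=O(t^2\log(t/\eta)).$$
By data processing, an event of ideal probability at least $1/2$ has actual probability at least $e^{-2I}/4$. ∎

### 3.2. Reduction to recovering a mean

From now on $\eta\le1/3$ is fixed, $t=\log M$, and $\tilde O$ hides powers of $\log t$.

**Lemma 2.** *There are an integer $m$ with $\log t\le m=O(t)$ and a distribution $\pi\le e^m\pi_0$, supported on $\|w\|_q\le2t/\eta$, such that every vector within $\ell_q$ distance $c_1m/\log t$ of $\mathbb E_\pi w$ is $3\eta$-good. Here $c_1>0$ is a constant.*

*Proof.* By (3), the classes of norm above $2t/\eta$ have $\pi_*$-mass at most $e^{-t}$. Split the others into $E_0=\{Y\le\log t\}$ and $O(\log t)$ sets $\{s<Y\le2s\}$ with $s\ge\log t$. If one of the latter has mass at least $(\log t)^{-2}$, call it $E$ and put $m=\lceil3s\rceil$. Otherwise $E=E_0$ has mass $1-o(1)$, and we put $m=\lceil3\log t\rceil$.

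Let $\pi=\pi_*(\cdot\mid E)$ and $\mu=\mathbb E_\pi Y$. Then $\pi\le e^m\pi_0$ and
$$0\le\mathrm{KL}(\pi\|\pi_0)=\mu-\Gamma-\log\pi_*(E).$$
In the first case $\mu\ge s$, and in the second $\mu\ge\Gamma-o(1)$. In both, $\mu=\Omega(m/\log t)$ and the divergence is at most $(1+\eta)\mu-\Gamma$.

Put $g=\mathbb E_\pi w$, so that $\|g\|_q\ge\mu$. If $\|v-g\|_q\le\eta\mu/2$, then $\langle g,J(v)\rangle\ge(1-\eta)\mu$. Now apply (2) and $(1+3\eta)(1-\eta)\ge1+\eta$. ∎

Guess $m$ and $\hat r\in[1/2,1]$, and replace each $w$ by $\hat rw/m$. Let $R=\max\{1,2t/(\eta m)\}=O(t/m)$, and condition $\pi_0$ on $\|w\|_q\le R$. This event contains the support of $\pi$. It also contains the true class, so its probability exceeds $1/2$. Markov's inequality and $\Lambda\le\log2$ now give
$$\|w\|_q\le R,\qquad\pi\le e^m\pi_0,\qquad\pi_0(|\langle w,x\rangle|>s)\le8e^{-ms}\quad(\|x\|_p\le1).\tag{4}$$
It remains to approximate $\mathbb E_\pi w$ within $O(\theta)$, where $\theta=(\log t)^{-2}$.

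Maurey's inequality [7] states that the average of $k$ independent copies of a vector of $\ell_q$ norm at most $L$ is within $O(Lk^{-1/p})$ of its mean in expectation.

*Proof of part 3.* Averaging $k=O((R/\theta)^p)$ samples from $\pi$ succeeds with probability at least $1/2$. Sampling from $\pi_0$ instead loses a factor at most $e^{mk}$, and $mk=\tilde O(t^p)$. ∎

### 3.3. A covariance bound

Assume now that $2<p<4$, so that $4-3q<0$. The tail bound in (4) was not used in part 3. It says that no direction is a much better attack than the optimal one, and the next lemma turns this into a bound on the covariance.

Let $S=\Theta(t^{C_3})$ be a power of two, where $C_3$ is large in terms of $p$. In this subsection, norms and inner products of vectors are weighted by a measure $\omega$ on the coordinates, of total mass at most one.

**Lemma 3.** *Suppose that a random vector $u$ satisfies the following, with $A=O(\log t)$:*

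- *(a) $\|u\|_q\le1$;*
- *(b) $\Pr(|u_i|>s)\le4s^{-q}$ for all $i$ and $0<s\le S$;*
- *(c) $\Pr(R|\langle u,x\rangle|>A+s)\le8e^{-s}$ for all $s\ge0$ and $\|x\|_p\le1$.*

*Let $z_i=u_i\mathbf 1\{|u_i|\le S\}$. Then*
$$\big\|\,\mathbb E|u-z|\,\big\|_q=O(S^{1-q}),\qquad\|\mathbb E\,z\otimes z\|_{\rm HS}^2=\tilde O(R^{\kappa-4}),$$
*where the absolute value is taken coordinatewise and HS denotes the Hilbert–Schmidt norm.*

*Proof.* Hölder's inequality gives $\mathbb E|u_i-z_i|\le(\mathbb E|u_i|^q)^{1/q}(4S^{-q})^{1/p}$. Since $q/p=q-1$, the first claim follows from (a). Together with (a) and (c), it gives $\mathbb E\langle z,x\rangle^2\le a^2\|x\|_p^2$ with $a=\tilde O(1/R)$.

We next use a standard factorization argument (see [19]). Substituting a centred Gaussian vector with covariance $X$ for $x$ shows that the expected value of this quadratic form is $O(a^2)\|\operatorname{diag}X\|_{p/2}$. Write the last norm as a maximum over its dual ball, and apply the minimax theorem over $X\succeq0$ of trace one. This yields $\gamma\ge0$ with $\int\gamma\,d\omega\le1$ and
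$$\mathbb E\langle z,x\rangle^2\le O(a^2)\int\gamma^{1-2/p}x^2\,d\omega\qquad\text{for all }x.\tag{5}$$
Partition the coordinates into $V_0=\{\gamma\le1\}$ and $V_h=\{2^{h-1}<\gamma\le2^h\}$ for $h\ge1$. Then $\omega(V_h)\le2^{1-h}$.

For a random vector $f$ with an independent copy $f'$, put
$$[f]=\|\mathbb Ef\otimes f\|_{\rm HS}^{1/2}=(\mathbb E\langle f,f'\rangle^2)^{1/4}.$$
This is the Schatten 4-norm of the operator $x\mapsto\langle f,x\rangle$. It therefore obeys the triangle inequality, and $\|\mathbb Ef\otimes g\|_{\rm HS}\le[f][g]$. It suffices to prove
$$[z\mathbf 1_{V_h}]^4=\tilde O(2^{-2h/p}R^{\kappa-4})\tag{6}$$
and sum the fourth roots.

Fix $h$ and restrict all vectors to $V_h$. Let $s_1\le s_2$ be $R^{p/2-1}$ and $R^{4/(3q-4)}$, rounded up to powers of two. Choose $C_3$ so that $S^{q-1}\ge Rs_2^q$. Let $z^{\rm lo}$ keep the entries of $z$ of magnitude at most $s_1$. For each power of two $s\in(s_1,S]$, let $z^s$ keep those of magnitude in $(s/2,s]$. By (b), each entry of $z^s$ is nonzero with probability $O(s^{-q})$.

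*Small entries.* By (b), $\mathbb E(z_i^{\rm lo})^2=O(s_1^{2-q})$. Bounding each row by (5) and Cauchy–Schwarz gives
$$\|\mathbb Ez^{\rm lo}\otimes z\|_{\rm HS}^2=O\big(a^22^{h(1-2/p)}\omega(V_h)s_1^{2-q}\big)=\tilde O(2^{-2h/p}R^{\kappa-4}).$$
Here we used $(p/2-1)(2-q)=\kappa-2$.

*Intermediate entries, $s_1<s\le s_2$.* Consider the row $v=\mathbb E[z_i^sz]$. Integrate (c) over the event $z_i^s\ne0$, and use the first claim to replace $u$ by $z$. This gives
$$\|v\|_q=\tilde O(s^{1-q}/R)+O(sS^{1-q})=\tilde O(s^{1-q}/R).$$
By (b), $\mathbb E|z_j|^q=O(\log S)$ for every $j$. Hölder's inequality therefore gives $\|v\|_\infty=\tilde O(s^{2-q})$. Hence
$$\|v\|_2^2\le\|v\|_q^q\|v\|_\infty^{2-q}=\tilde O(R^{-q}s^{4-3q})=\tilde O(R^{\kappa-4}),$$
because $s>s_1$ and $-q+(p/2-1)(4-3q)=\kappa-4$. Integrating over $i$ gives $\|\mathbb Ez^s\otimes z\|_{\rm HS}^2=\tilde O(2^{-h}R^{\kappa-4})$. There are $O(\log t)$ such values of $s$.

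*Large entries, $s>s_2$.* By (a), the inner product of two independent copies of $z^s$ has magnitude at most $s^{2-q}$. By (b), its expected magnitude is $O(2^{-h}s^{2-2q})$. Thus $[z^s]^4=O(2^{-h}s^{4-3q})$. Summing a geometric series, the vector $z^{\rm hi}=\sum_{s>s_2}z^s$ satisfies $[z^{\rm hi}]^4=O(2^{-h}R^{-4})$.

The three estimates give
$$[z]^2\le\tilde O(2^{-h/p}R^{\kappa/2-2})+[z^{\rm hi}][z],$$
which implies (6). ∎

### 3.4. Recovering the mean

To use Lemma 3, the algorithm needs weights $\omega$ adapted to the unknown distribution $\pi$. We obtain them by splitting $\pi$ into pieces.

First we reduce the dimension. For $1\le q\le2$, sampling and rescaling coordinates embeds any subspace of $\ell_q^N$ of dimension at most $M$ into $\ell_q^{\mathrm{poly}(M)}$, in randomized polynomial time, multiplying each norm by a factor in $[1/2,1]$ [20]. Apply this to the span of the weights. The Hahn–Banach theorem shows that (4) is preserved. We will output a distribution on the classes, so returning to the original space at most doubles the error in its mean. We may thus assume $N=e^{O(t)}$.

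A *pin* is a set of classes of the form $\{w:|w_i|>s\}$, where $i$ is a coordinate. There are $e^{O(t)}$ distinct pins. Put $D=e^{3m}$.

**Lemma 4.** *After discarding mass at most $t^{-2}$, the distribution $\pi$ is a mixture of distributions $\sigma$ with the following property. For some intersection $E$ of at most $5m$ pins, the distribution $\rho_0=\pi_0(\cdot\mid E)$ satisfies*
$$\sigma\le D\rho_0,\qquad\pi_0(E)\ge e^{-O(m\log t)},\qquad\sigma(U)\le\max\{2\rho_0(U),S^{-q}\}\ \text{ for every pin }U.$$

*Proof.* While the remaining part of $\pi$ has mass at least $t^{-2}$, normalize it to a distribution $\sigma$ and set $\rho_0=\pi_0$. Then $\sigma\le D\rho_0$. Whenever a pin violates the last inequality, condition both distributions on it.

Each conditioning at least halves the largest value of $\sigma/\rho_0$, which cannot fall below one. So there are at most $5m$ steps. Each step keeps at least an $S^{-q}$ fraction of $\sigma$, and hence $\pi_0(E)\ge S^{-5qm}/D$. Remove $E$ from the remaining part of $\pi$ and repeat. Each round removes at least one class from its support. ∎

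Fix such a piece and let $\mathcal P$ be the set of distributions bounded by $D\rho_0$. Every $\tau\in\mathcal P$ satisfies $\tau\le e^{Am}\pi_0$ with $A=O(\log t)$. By (4),
$$\tau(|\langle w,x\rangle|>A+s)\le8e^{-s}\qquad(\|x\|_p\le1).\tag{7}$$
For a current estimate $\rho\in\mathcal P$, define
$$\omega_i=\frac{\mathbb E_{\rho_0}|w_i|^q+\mathbb E_\rho|w_i|^q}{2R^q},\qquad u_i=\frac{w_i}{R\,\omega_i^{1/q}},\qquad z_i=u_i\mathbf 1\{|u_i|\le S\},\tag{8}$$
omitting coordinates with $\omega_i=0$. Lemma 3 applies under both $\sigma$ and $\rho$. Condition (a) follows from (4), condition (b) from Markov's inequality and Lemma 4, and condition (c) from (7).

> **Algorithm 1: Recovering the mean of one piece**
>
> **Input:** the classes, $\pi_0$, $m$, $R$. **Output:** a distribution $\rho$.
>
> 1. Guess at most $5m$ pins. Condition $\pi_0$ on them to get $\rho_0$, and set $\rho=\rho_0$.
> 2. Guess a number of rounds, at most $\tilde O(mR^\kappa)$. In each round perform steps 3–6.
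> 3. Compute $\omega$ and the vectors $z$ from (8).
> 4. Draw $z'$ from $\rho_0$ and $z''$ from $\rho$. Guess a power of two $\lambda\in[t^{-O(1)},t^{O(1)}]$.
> 5. For each class, let $h$ be $\lambda\langle z,z'-z''\rangle_\omega$ clipped to $[-1,1]$.
> 6. Replace $\rho$ by $\min\{D\rho_0,Z\rho e^h\}$, choosing $Z$ so that the total mass is one.
> 7. Return $\rho$.

Guesses are made uniformly at random. A run that conditions on the empty set is discarded.

**Lemma 5.** *For each piece $\sigma$, Algorithm 1 returns $\rho$ with $\|\mathbb E_\sigma w-\mathbb E_\rho w\|_q\le\theta$ with probability at least $\exp(-\tilde O(mt+m^2R^\kappa))$.*

*Proof.* The pins are correct with probability at least $e^{-O(mt)}$. Suppose that the two means differ by more than $\theta$ at the start of a round. The weighted 2-norm dominates the weighted $q$-norm, so the first claim of Lemma 3 gives
$$\Delta:=\|\mathbb E_\sigma z-\mathbb E_\rho z\|_{2,\omega}^2\ge\theta^2/(4R^2).$$
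Let $F=\tilde O(R^{\kappa-4})$ bound $\|\mathbb E_\tau z\otimes z\|_{\rm HS}^2$ for both $\tau=\sigma$ and $\tau=\rho$. Then $\Delta^2/F\ge1/\tilde O(R^\kappa)$.

Suppose first that $z'$ is drawn from $\sigma$. Given $z'$ and $z''$, put
$$f=\langle z,z'-z''\rangle_\omega,\qquad\delta=\mathbb E_\sigma f-\mathbb E_\rho f,\qquad V=\mathbb E_\sigma f^2+\mathbb E_\rho f^2.$$
Then $\delta^2\le2V$. Averaging over the two draws gives $\mathbb E\delta=\Delta$ and $\mathbb EV\le8F$. Consider the event
$$\delta>\frac\Delta4\Big(1+\sqrt{V/(8F)}\Big).\tag{9}$$
Its complement contributes at most $\Delta/2$ to $\mathbb E\delta$. By Cauchy–Schwarz, it has probability at least $\Delta^2/(64F)\ge t^{-O(1)}$. Drawing $z'$ from $\rho_0$ instead loses a factor at most $D$.

On this event, $\delta^2/V\ge\Delta^2/(128F)$ and $\Delta/4\le\delta\le4S^2$. So $\delta/V$ lies between two fixed powers of $t$. Since $m\ge\log t$, with probability at least $e^{-O(m)}$ the event (9) occurs and $\lambda\in[\delta/(8V),\delta/(4V)]$.

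In that case let $\rho'\propto\rho e^h$. Using $|h-\lambda f|\le\lambda^2f^2$ and $e^h\le1+h+h^2$, we get
$$\mathrm{KL}(\sigma\|\rho)-\mathrm{KL}(\sigma\|\rho')=\mathbb E_\sigma h-\log\mathbb E_\rho e^h\ge\lambda\delta-2\lambda^2V\ge\frac{\delta^2}{16V}\ge\frac1{\tilde O(R^\kappa)}.$$
Step 6 minimizes $\mathrm{KL}(\cdot\|\rho')$ over the convex set $\mathcal P$, which contains $\sigma$. By Csiszár's Pythagorean inequality [21], this projection does not increase $\mathrm{KL}(\sigma\|\cdot)$.

Initially $\mathrm{KL}(\sigma\|\rho_0)\le3m$. Hence the means are within $\theta$ after at most $\tilde O(mR^\kappa)$ successful rounds. Multiplying the conditional probabilities, including that of guessing the number of rounds, proves the lemma. ∎

*Proof of part 2.* By (7), the mean of every piece has norm $O(\log t)$, although individual classes may have norm $R$. Apply Maurey's inequality to these means. It gives $k=(\log t)^{O(1)}$ pieces whose means average to within $O(\theta)$ of $\mathbb E_\pi w$. The discarded mass contributes only $O(R/t^2)$.

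Run Algorithm 1 independently $k$ times and average the resulting means. By Lemma 5, the result is within $O(\theta)$ of $\mathbb E_\pi w$ with probability at least $\exp(-\tilde O(mt+m^2R^\kappa))$. By Lemma 2 it is then $3\eta$-good. Finally, $m=O(t)$, $R=O(t/m)$ and $\kappa\ge2$ give $mt+m^2R^\kappa=O(t^\kappa)$. ∎

## 4. Conclusion

Under rETH, near-optimal confidence reduction takes superpolynomial time even without a hidden layer. For every finite $p\ge2$ it has a quasi-polynomial approximation scheme on $\mathbb R^N$. The NP-hardness in [1] therefore does not extend to this approximation problem unless NP has randomized quasi-polynomial algorithms. The exponent is exactly $p^2/(2(p-1))$ for $2<p<4$ at small constant error, and for MSE at error $(\log M)^{-2}$. The exact exponent remains open for $p\ge4$ and for MSE at constant error.
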